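# The Exact Error Exponent of Nearest Neighbors Sampling for Conditional Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-based estimators of conditional mutual information (CMI) need samples from the product density $p(x|z)p(y,z)$. Molavipour, Bassi and Skoglund generate them by isolated $k$-nearest-neighbor ($k$-NN) resampling and prove a concentration bound for the resulting averages. The exponent of that bound is sublinear in the sample size, and one of its terms deteriorates exponentially with the dimension.

We determine the exact exponent, for every bounded measurable function and every number of neighbors that diverges and is negligible relative to the pool of candidates. It is given by a variational formula in which neither $k$ nor the dimension appears. The upper bound needs only a density. When $p(x|z)$ is positive the bound is exact, and no method that stays consistent under perturbations of the two subsamples has a better exponent at any deviation level. As a consequence, when the density ratio is bounded above and below, the Donsker–Varadhan and Nguyen–Wainwright–Jordan estimators of CMI attain the optimal exponent for small errors.

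## I. Introduction

Conditional mutual information measures the dependence between $X$ and $Y$ that remains once $Z$ is known. If $P$ is the law of $(X,Y,Z)$ and $Q$ is the law with density $p(x|z)p(y,z)$, then
$$I(X;Y|Z)=\mathbb E_P\log\Gamma^*,\qquad \Gamma^*=dP/dQ .$$
Besides classical nearest neighbor estimators [2], there are neural estimators based on the variational bounds of Donsker and Varadhan (DV) and of Nguyen, Wainwright and Jordan (NWJ) [3], [5]. In the approach of [4], the density ratio is learned by a classifier.

Training such a classifier for $\Gamma^*$ requires samples from $Q$. Sen et al. [6] produced them with a single nearest neighbor. Molavipour, Bassi and Skoglund [1] isolate $m$ of the $n$ observations and pair each with its $k$ nearest neighbors among the remaining $N=n-m$. Let $\hat g$ be the average over the resulting batch of a function $g$ with oscillation $c$ and $|g|\le M$. For $k=\Theta(n^{1/2+\epsilon_0})$, $m\ge k$ and large $n$, Theorem 1 of [1] states that
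$$\mathbb P(|\hat g-\mathbb E_Qg|\ge\epsilon)\le 2e^{-\frac{2\epsilon^2k^2}{9nc^2}}+2e^{-\frac{2\epsilon^2k^2}{9Nc^2}}+e^{-\frac{N\epsilon^2}{72M^2\gamma_d^2}}. \tag{1}$$
Here $\gamma_d$ is the number of cones of angle $\pi/6$ needed to cover $\mathbb R^d$. It grows exponentially with $d$ and is inherited from [7]. The consistency theorem for the CMI estimators [1, Theorem 2] rests on (1).

Averages of this kind are also known as matching estimators. Their Gaussian limits are studied in [8], [9], and their bias and convergence rates in [11], [12]. The closest tail bound is that of Portier, Truquet and Yamane [10]. It is a finite-sample Bernstein inequality for $k\gtrsim\log n$, which assumes a regular compact support, a covariate density bounded above and below, and a Lipschitz regression function. Its constants depend on these assumptions. Uniform concentration for nearest neighbor graph statistics is proved in [13]. Exact large deviations are known for divergences on partitions [15] and, with a process-level rate function, for certain nearest neighbor functionals with fixed $k$ [14]. To our knowledge, the exponent of $\hat g$ has not been identified.

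This paper identifies it and proves that it is optimal. In particular, the right side of (1) can be replaced by
$$\exp\Big(-(2-o(1))\,\frac{mN}{n}\,\frac{\epsilon^2}{c^2}\Big).$$

Several tools in the proof are borrowed. We condition on the rare event and track relative entropy as in [16], and use predictable conditional laws as in [17]. Auxiliary randomness is removed as in [18], and the converse is Bahadur's change of measure [19]. The new step is Lemma 3, which shows that uneven nearest neighbor weights must be paid for in relative entropy, with constant one in every dimension. That these weights estimate a density ratio for i.i.d. data was shown in [9]. Here they must be controlled under arbitrarily dependent laws.

Section II describes the resampling and the estimators. Section III states the results, Section IV gives two examples, and Section V discusses their scope. The proofs are in the appendices.

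## II. Preliminaries and Challenges

The data are $n$ i.i.d. triples with law $P$ on $\mathcal X^3$, where $\mathcal X\subset\mathbb R^d$ is a Borel set that may be unbounded. Sanov's theorem does not directly give the exponent, for two reasons.

1. The neighbor graph depends on the data at the scale of $k$ points. A rare configuration could contain hubs, meaning points that are neighbors of unusually many others, without being visible at any fixed scale.
2. If a region is empty, a few points on its boundary determine a positive fraction of the batch.

*Notation:* We write $\mu$ for the law of $Z$, $\nu$ for that of $(Y,Z)$, and $P_z$ for that of $X$ given $Z=z$. The integral of $g$ under a measure $\pi$ is $\pi g$. Relative entropy is $D$, its binary version is $\mathsf d$, and $\mathrm{TV}(\pi,\pi')=\sup_B|\pi(B)-\pi'(B)|$. The norm of $L^2(Q)$ is $\|\cdot\|$. A *kernel* $R=(R_z)$ is a family of laws on $\mathcal X$ with jointly measurable Lebesgue densities.

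### A. Resampling

The isolated indices are chosen independently of the data. We can therefore work with two independent samples: the *pool* $(X_j,Z_j)_{j\le N}$ and the *isolated pairs* $(Y_i',Z_i')_{i\le m}$.

**Definition 1** (isolated $k$-NN [1]). Let $\mathcal A(z)$ index the $k$ pool points whose $Z_j$ are closest to $z$ in Euclidean distance, with ties broken by index. The product batch consists of the triples $(X_j,Y_i',Z_i')$ with $i\le m$ and $j\in\mathcal A(Z_i')$. Its empirical measure is $\hat Q$, and
$$\hat g=\hat Qg=\frac1m\sum_{i=1}^mF(Y_i',Z_i'),\qquad F(y,z)=\frac1k\sum_{j\in\mathcal A(z)}g(X_j,y,z).$$

### B. Approximating the density ratio

Let $\hat P$ be the empirical measure of a joint batch of $b$ of the original triples, chosen independently of the data. Fix a class weight $p_1\in(0,1)$, a clipping level $\tau\in(0,\frac12)$, and classifiers $\omega_\theta:\mathcal X^3\to[\tau,1-\tau]$, $\theta\in\Theta$. The cross-entropy loss is
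$$L(\omega)=-p_1P\log\omega-(1-p_1)Q\log(1-\omega).$$
Its minimizer $\omega^*$ satisfies $\Gamma^*=\frac{1-p_1}{p_1}\frac{\omega^*}{1-\omega^*}$.

Let $\hat\theta$ minimize the loss with $(\hat P,\hat Q)$ in place of $(P,Q)$, and obtain $\hat\Gamma$ from $\omega_{\hat\theta}$ by the same formula. The log density ratio (LDR), NWJ and DV estimators of [1] are
$$\hat I_{\rm LDR}=\hat P\log\hat\Gamma,\qquad \hat I_{\rm NWJ}=\hat I_{\rm LDR}+1-\hat Q\hat\Gamma,\qquad \hat I_{\rm DV}=\hat I_{\rm LDR}-\log\hat Q\hat\Gamma .$$
We keep $p_1$ fixed rather than tying it to the batch sizes. The training and evaluation batches may come from two datasets of size $n$ or from the same one.

## III. Main Results

### A. Concentration results

**Assumption 1.** The pair $(X,Z)$ has a Lebesgue density. As $n\to\infty$, we have $m\to\infty$, $k\to\infty$ and $k/N\to0$.

Throughout, $g$ is bounded and measurable, with $c=\sup g-\inf g>0$ and $M=\sup|g|$. The effective sample size is
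$$\bar n=\frac{mN}{n}=\Big(\frac1m+\frac1N\Big)^{-1}.$$
Consider a *pair* $(S,R)$ made of a law $S$ for $(Y,Z)$ and a kernel $R$. Its *value* is
$$(R\otimes S)g=\iint g(x,y,z)\,R_z(dx)\,S(dy,dz).$$
For $a\in[0,1]$, its *cost* is
$$\mathcal K_a(S,R)=\frac{D(S\|\nu)}{1-a}+\frac{\mathcal C(R)}{a},\qquad \mathcal C(R)=-\log\int e^{-D(R_z\|P_z)}\mu(dz),$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Define
$$J(t)=\inf\{\mathcal K_a(S,R):(R\otimes S)g\ge t\},\qquad t_*=\sup\{t:J(t)<\infty\}. \tag{2}$$

**Theorem 1.** *Let Assumption 1 hold and $m/n\to a$. The function $J$ is convex, nondecreasing, and continuous except possibly at $t_*$. For every $t$,*
$$\limsup_{n\to\infty}\frac1{\bar n}\log\mathbb P(\hat g\ge t)\le-J(t-), \tag{3}$$
*where $J(t-)$ is the left limit. If moreover $p(x|z)>0$ for almost all $x\in\mathcal X$ and $\mu$-almost all $z$, then for every $t\ne t_*$,*
$$\lim_{n\to\infty}\frac1{\bar n}\log\mathbb P(\hat g\ge t)=-J(t). \tag{4}$$

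*Proof:* See Appendix A.

The lower tail is obtained by applying the theorem to $-g$.

**Remark 1.** The quantity $\mathcal C(R)$ is the entropy needed to give the pool the conditional law $R$ when its $Z$-marginal is free to move. The cheapest marginal is proportional to $e^{-D(R_z\|P_z)}\mu(dz)$. It thins the pool wherever the values of $X$ must be atypical.

The exponent cannot be improved by another resampling scheme, in the following sense.

**Definition 2.** A sequence $G_n$ of possibly randomized statistics of the pool and the isolated pairs is *robustly consistent* if $G_n\to(R\otimes S)g$ in probability whenever

- the two samples are independent and i.i.d., with respective laws $\rho=R_z(dx)\rho_Z(dz)$ and $S$, and
- the derivatives $d\rho/dP_{XZ}$, $dS/d\nu$ and $d\mu/d\rho_Z$ exist and are bounded.

**Theorem 2.** *Let Assumption 1 hold and $m/n\to a$. Then $\hat g$ is robustly consistent. Under the positivity condition of Theorem 1, every robustly consistent $G_n$ satisfies*
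$$\liminf_{n\to\infty}\frac1{\bar n}\log\mathbb P(G_n\ge t)\ge-J(t)\qquad\text{for all }t\ne t_*.$$

*Proof:* See Appendix B.

Explicit bounds follow from (3). They need neither positivity nor convergence of $m/n$.

**Corollary 1.** *Let Assumption 1 hold and fix $\epsilon,\eta,r>0$. The following hold for all large $n$.*

*(a)* $\mathbb P(|\hat g-Qg|\ge\epsilon)\le\exp(-(2-\eta)\bar n\epsilon^2/c^2)$.

*(b)* $\mathbb P(|\hat g-Qg|>4\|g\|\sqrt r+3Mr)\le\exp(-r\bar n)$.

*(c) Suppose that $\int g\,P(dy|z)=Qg$ for all $(x,z)$ and $\int g\,P_z(dx)=Qg$ for $\nu$-almost all $(y,z)$. Then $J(Qg+\epsilon)\ge\epsilon/(2c)$ for every $a$, and*
$$\mathbb P(|\hat g-Qg|\ge\epsilon)\le\exp(-\bar n\epsilon/(3c)).$$

*(d)* $\mathbb P\big(\int|F(y,z)-P_zg(\cdot,y,z)|\,d\nu\ge\epsilon\big)\le\exp(-(2-\eta)N\epsilon^2/c^2)$.

*Proof:* See Appendix C.

**Remark 2.** If $k\le m$, then $k^2/n\le(k/N)\bar n=o(\bar n)$. Part (a) thus improves the order of the exponent in (1), removes $\gamma_d$, and lets $k$ grow arbitrarily slowly. For $g=g(x)$, part (d) concerns the $L^1$ error of $k$-NN regression. Under our density assumption, it replaces the exponent $N\epsilon^2/(8M^2\gamma_d^2)$ of [7] by $(1-o(1))N\epsilon^2/(2M^2)$.

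### B. Error exponents of the estimators

**Assumption 2.** The ratio $\Gamma^*$ exists and $\tau\le\omega^*\le1-\tau$. The class $\{\omega_\theta\}$ is totally bounded in the supremum norm, and $b\to\infty$.

For small $\tau$, the conditions on $\omega^*$ and on the class follow from Assumptions 2 and 3 of [1]. Let
$$A_\Theta=\inf_\theta L(\omega_\theta)-L(\omega^*)$$
be the approximation error. Let $\bar I=\hat P\log\Gamma^*$, computed on the evaluation batch, be the estimate of an oracle who knows the density ratio.

**Theorem 3.** *Let Assumptions 1 and 2 hold. There is a constant $K$, depending only on $\tau$ and $p_1$, with the following property. For every $r>0$ and all large $n$, with probability at least $1-e^{-r\min(b,\bar n)}$,*
$$|\hat I_{\rm DV}-\bar I|+|\hat I_{\rm NWJ}-\bar I|\le K(A_\Theta+r),\qquad |\hat I_{\rm LDR}-\bar I|\le K\sqrt{A_\Theta+r}.$$

*Proof:* See Appendix D.

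As in [1], the network is chosen according to the desired accuracy. For bounded $\mathcal X$, universal approximation [22] makes $A_\Theta$ arbitrarily small. Write $I=I(X;Y|Z)$ and $V=\mathrm{Var}_P\log\Gamma^*$.

**Corollary 2.** *In Theorem 3, let $m/n\to a\in(0,1)$ and $V>0$. For each $\epsilon$, use a class with $A_\Theta\le\epsilon^{3/2}$. For $\hat I=\hat I_{\rm DV}$ or $\hat I_{\rm NWJ}$, both the lower and the upper limit of*
$$-\frac1b\log\mathbb P(|\hat I-I|\ge\epsilon)$$
*as $n\to\infty$ equal $(1+o(1))\epsilon^2/(2V)$ as $\epsilon\to0$.*

*With one dataset and $b=n$, this is optimal. For any estimator that is consistent under all laws $P'$ with $\frac12\le dP'/dP\le2$, the upper limit is at most $(1+o(1))\epsilon^2/(2V)$.*

*Proof:* See Appendix D.

**Remark 3.** The bound behind [1, Theorem 2] has an exponent of order $\epsilon^4k^2/n$. The variance $V$ is the one that appears, at the Gaussian scale, for influence-function estimators [21].

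## IV. Examples

### A. An indicator function

Let $X$ have a positive density and be independent of $Z$. Take $g=\mathbf 1\{x\in B\}$ with $q=\mathbb P(X\in B)\in(0,1)$, and let $a=1$. A kernel with $R_z(B)=t(z)$ has divergence at least $\mathsf d(t(z)\|q)$ at $z$, and this is attained. Since $\mu$ has no atoms,
$$J(t)=-\log\psi(t),\qquad q\le t\le1,$$
where $\psi$ is the least concave majorant of $e^{-\mathsf d(\cdot\|q)}$ on $[0,1]$.

For $q=\frac12$ we get $J(\frac12+\epsilon)\le2\epsilon^2+O(\epsilon^4)$. Hence the constant 2 in Corollary 1(a) cannot be increased. We also have $J(t)\le-\log(1-t)$ for every $q$, whereas $\mathsf d(t\|q)\to\infty$ as $q\to0$. For a rare set $B$, it is cheaper to nearly empty a region of mass $t$ than to tilt the whole pool.

### B. A bounded number of neighbors

The condition $k\to\infty$ cannot be dropped. Let $X,Y,Z$ be independent and uniform on $[-1,1]^d$, let $g$ be the product of the signs of the first coordinates of $x$ and $y$, and let $0<a<1$. Corollary 1(c) gives $J(t)\ge t/4$.

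Now keep $k$ fixed. Then $\hat g=m^{-1}\sum_i\beta_i\sigma_i$, where each $\beta_i$ is an average of $k$ independent signs, and the $\sigma_i$ are further independent signs. Since $\mathbb E|\beta_i|\ge\mathbb E\beta_i^2=1/k$, the event $m^{-1}\sum_i|\beta_i|\ge1/(2k)$ has probability at least $1/(2k)$.

On this event, and for $0<t<1/(4k)$, change the mean of $\sigma_i$ to $4kt\,\mathrm{sgn}\,\beta_i$. The change has relative entropy at most $16k^2t^2m$, and it makes $\hat g\ge t$ hold with probability tending to one. By (6) below, the exponent is at most $16k^2t^2/(1-a)$. This is less than $J(t)$ for small $t$.

## V. Discussion and Final Remarks

At the exponential scale, isolated $k$-NN resampling behaves like an ideal sampler that is given the conditional law of the pool. Once $k$ diverges and $k/N$ vanishes, its value does not affect the exponent.

Like (1), our bounds hold beyond a sample size that depends on $P$ and $g$, and the dimension enters that threshold. They therefore complement the finite-sample bounds available under smoothness assumptions [10]. Definition 2 allows the two subsamples to have different $Z$-marginals, so Theorem 2 does not cover statistics that rely on their equality. The converse in Corollary 2 has no such restriction. The exact exponent for fixed $k$, or when the support of $P_z$ varies with $z$, remains open.

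## Appendix A: Proof of Theorem 1

### A. Preliminaries

We use the chain rule, convexity and data processing for $D$, together with Pinsker's inequality. The Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-D}$ gives
$$\int\mathrm{TV}(R_z,P_z)^2\,\mu(dz)\le1-e^{-\mathcal C(R)}\le\mathcal C(R). \tag{5}$$
For any event $E$, data processing gives
$$\pi'(E)\log\frac1{\pi(E)}\le D(\pi'\|\pi)+\log2. \tag{6}$$
Combining this with Markov's inequality, for uniformly bounded functions $e_n\ge0$,
$$\sup_nD(\pi_n'\|\pi_n)<\infty\ \text{ and }\ \pi_ne_n\to0\quad\Longrightarrow\quad\pi_n'e_n\to0. \tag{7}$$

Let $B(u,s)$ be the closed ball of radius $s$ about $u$. For $0<p<1$, put
$$B_p(u)=\{z:\mu(B(u,|z-u|))\le p\},\qquad h_p(z)=\frac1p\,\mu\{u:z\in B_p(u)\}.$$
Because $\mu$ has a density, $B_p(u)$ is a closed ball of mass $p$. The measure form of Stone's lemma [20, Lemma 6.2] states that $h_p\le\gamma_d$ everywhere.

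**Lemma 1.** *As $p\to0$, we have $\mu|h_p-1|\to0$ and*
$$\Delta_p:=\frac1p\int\!\!\int_{B_p(u)}\mathrm{TV}(P_z,P_u)\,\mu(dz)\,\mu(du)\to0.$$

*Proof:* Let $z$ be a Lebesgue point of the density $f$ of $\mu$ with $f(z)>0$, and let $0<\lambda<1$. Let $U$ be the ball about $z$ of volume $\lambda p/f(z)$, and let $2U$ be the concentric ball of twice the radius. For $u\in U$, the ball $B(u,|z-u|)$ lies in $2U$ and has volume at most that of $U$. Its mass is therefore at most
$$\lambda p+\int_{2U}|f-f(z)|=\lambda p+o(p).$$
For small $p$ it follows that $h_p(z)\ge\mu(U)/p$, and this ratio tends to $\lambda$. Hence $\liminf h_p\ge1$ $\mu$-almost everywhere. Since $\mu h_p=1$ by Fubini's theorem, $\mu|h_p-1|=2\mu(1-h_p)_+\to0$.

Next, choose a countable family $(\pi_l)$ that is dense in total variation among laws with densities. Apply the differentiation theorem for $\mu$ to each function $z\mapsto\mathrm{TV}(P_z,\pi_l)$. For $\mu$-almost every $u$, the average of $\mathrm{TV}(P_z,P_u)$ over $B_p(u)$ then has upper limit at most $2\inf_l\mathrm{TV}(P_u,\pi_l)=0$. Bounded convergence finishes the proof. ∎

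The next lemma is an approximate form of the purification principle of [18].

**Lemma 2.** *Let $T$ have law $\pi$, let $(R^t)$ be a measurable family of kernels, and let $\tilde S$ be a law of $(T,Y,Z)$ with $D(\tilde S\|\pi\otimes\nu)<\infty$. There are pairs $(S,R)$ for which $D(S\|\nu)$, $e^{-\mathcal C(R)}$ and $(R\otimes S)g$ are simultaneously arbitrarily close to*
$$D(\tilde S\|\pi\otimes\nu),\qquad\int e^{-\mathcal C(R^t)}\pi(dt),\qquad\int R^t_zg(\cdot,y,z)\,d\tilde S .$$
*If $\tilde S=\pi\otimes\nu$, one can take $S=\nu$. If $R^t_z=P_z$ for all $t$, one can take $R_z=P_z$.*

*Proof:* Let $s=d\tilde S/d(\pi\otimes\nu)$. The four functions of $(t,z)$
$$\int s\,P(dy|z),\quad\int s\log s\,P(dy|z),\quad e^{-D(R^t_z\|P_z)},\quad\int s\,R^t_zg(\cdot,y,z)\,P(dy|z)$$
belong to $L^1(\pi\otimes\mu)$. Split $\mathbb R^d$ into $l$ cells of $\mu$-mass $1/l$. Assign an independent copy of $T$ to each cell, and let $T(z)$ be the copy assigned to the cell containing $z$.

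For every $f\in L^1(\pi\otimes\mu)$, the random variable $\int f(T(z),z)\mu(dz)$ converges in mean to $(\pi\otimes\mu)f$ as $l\to\infty$. For bounded $f$ this holds because its variance is at most $\sup f^2/l$, and the general case follows by truncation.

Choose a realization for which all four integrals are close to their means. Set $R_z=R_z^{T(z)}$, and let $S$ be the normalization of $s(T(z),y,z)\nu(dy,dz)$. The normalizing constant is the first of the four integrals, so it is close to one. ∎

### B. The entropy cost of uneven weights

In this subsection, the pool has an arbitrary law $\tilde{\mathbb P}$, depending on $n$, such that
$$D_{\rm pool}:=D(\tilde{\mathbb P}\|P_{XZ}^{\otimes N})=O(N).$$
Expectation under this law is $\tilde{\mathbb E}$. Let $D_Z$ be the divergence of the law of $(Z_1,\dots,Z_N)$ from $\mu^{\otimes N}$. For $\delta>0$, define the weights
$$w_j=\frac Nk\,\mu\{u:\ j\in\mathcal A(u),\ \mathrm{TV}(P_{Z_j},P_u)\le\delta\}.$$

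**Lemma 3.** *For fixed $\delta,\eta>0$,*
$$\tilde{\mathbb E}\,\frac1N\sum_{j=1}^N\log(w_j+\eta)\ge-\frac{D_Z}N-o(1).$$

*Proof:* Let $\varphi_j$ be the $\mu$-density of the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Then $\varphi=N^{-1}\sum_j\varphi_j$ is a random probability density. By the chain rule and convexity,
$$\tilde{\mathbb E}\,\mu(\varphi\log\varphi)\le D_Z/N. \tag{8}$$
We first show that, for every fixed $s>0$,
$$\tilde{\mathbb E}\,\frac1N\sum_j\min(w_j,s)\ge\tilde{\mathbb E}\,\mu\big(\min(1,s\varphi)\big)-o(1). \tag{9}$$

Put $p=sk/N$, which tends to zero, and let $N_u=\#\{j:Z_j\in B_p(u)\}$. Define
$$v_j=\frac Nk\,\mu\{u:j\in\mathcal A(u),\ Z_j\in B_p(u)\},$$
$$e_p(z)=|h_p(z)-1|+\frac1p\,\mu\{u:z\in B_p(u),\ \mathrm{TV}(P_z,P_u)>\delta\}.$$
We have $v_j\le sh_p(Z_j)\le s+se_p(Z_j)$ and $v_j\le w_j+se_p(Z_j)$. Also, exactly $\min(k,N_u)$ of the neighbors of $u$ lie in the ball $B_p(u)$. Therefore
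$$\frac1N\sum_j\min(w_j,s)\ge\int\min\Big(1,\frac{N_u}k\Big)\mu(du)-\frac sN\sum_je_p(Z_j). \tag{10}$$

The last term of (10) has vanishing expectation by (7). Indeed, $e_p\le2\gamma_d$, Lemma 1 gives $\mu e_p\le\mu|h_p-1|+\Delta_p/\delta\to0$, and the average of the laws of the $Z_j$ has divergence at most $D_Z/N=O(1)$ from $\mu$.

For the other term, let $\bar\varphi_u=p^{-1}\int_{B_p(u)}\varphi\,d\mu$. The difference
$$N_u-sk\bar\varphi_u=\sum_j\Big(\mathbf 1\{Z_j\in B_p(u)\}-\int_{B_p(u)}\varphi_j\,d\mu\Big)$$
is a sum of martingale differences, and its second moment is at most $sk\,\tilde{\mathbb E}\bar\varphi_u$. Since $\int\bar\varphi_u\,\mu(du)=\mu(\varphi h_p)\le\gamma_d$,
$$\tilde{\mathbb E}\int\Big|\frac{N_u}k-s\bar\varphi_u\Big|\mu(du)\le\sqrt{\frac{s\gamma_d}k}\to0 .$$
Jensen's inequality on each ball gives
$$\int\min(1,s\bar\varphi_u)\,\mu(du)\ge\mu\big(h_p\min(1,s\varphi)\big)\ge\mu\big(\min(1,s\varphi)\big)-\mu|h_p-1|.$$
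This proves (9).

Now use the identity
$$\log(1+w/\eta)=\int_0^\infty\frac{\min(w,s)}{(s+\eta)^2}\,ds,\qquad w\ge0.$$
The shortfall in (9) is at most one for every $s$, so dominated convergence lets us integrate (9) against $(s+\eta)^{-2}ds$. Since $\min(1,s\varphi)=\varphi\min(1/\varphi,s)$ where $\varphi>0$, we obtain
$$\tilde{\mathbb E}\frac1N\sum_j\log\Big(1+\frac{w_j}\eta\Big)\ge\tilde{\mathbb E}\,\mu\Big(\varphi\log\Big(1+\frac1{\eta\varphi}\Big)\Big)-o(1)\ge-\log\eta-\tilde{\mathbb E}\,\mu(\varphi\log\varphi)-o(1).$$
Add $\log\eta$ to both sides and apply (8). ∎

**Lemma 4.** *Let $T=(W,\ell)$, where $W\sim\tilde{\mathbb P}$ is the pool and $\ell$ is independent and uniform on $\{1,\dots,k\}$. There are kernels $R^T$ such that*
$$\tilde{\mathbb E}\,e^{-\mathcal C(R^T)}\ge e^{-D_{\rm pool}/N}-o(1), \tag{11}$$
$$\tilde{\mathbb E}\int\Big|F(y,u)-\frac1k\sum_{\ell=1}^kR_u^{(W,\ell)}g(\cdot,y,u)\Big|\,\nu(dy,du)\to0. \tag{12}$$

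*Proof:* Let $R_{[j]}$ be the conditional law of $X_j$ given $Z_1,\dots,Z_N,X_1,\dots,X_{j-1}$, and let $\kappa_j=D(R_{[j]}\|P_{Z_j})$. The chain rule gives
$$D_{\rm pool}=D_Z+\sum_j\tilde{\mathbb E}\kappa_j.$$
The set $\mathcal A(u)$ is determined by the $Z_j$. For each $(y,u)$, orthogonality of martingale differences therefore yields
$$\tilde{\mathbb E}\Big|F(y,u)-\frac1k\sum_{j\in\mathcal A(u)}R_{[j]}g(\cdot,y,u)\Big|\le\frac c{2\sqrt k}. \tag{13}$$

It remains to change the reference law from $P_{Z_j}$ to $P_u$. Fix $\eta\in(0,1)$ and choose $\delta\in(0,1)$ with $\log(2/\eta)\le\eta\log(1/\delta)$. Let $j$ be the $\ell$-th neighbor of $u$.

Suppose first that $\mathrm{TV}(P_{Z_j},P_u)\le\delta$ and $\kappa_j\le\log(1/\eta)$. Consider the channel of the maximal coupling of $P_{Z_j}$ and $P_u$. It keeps $x$ with probability $\min\{1,p(x|u)/p(x|Z_j)\}$, and otherwise draws from the normalized density $(p(\cdot|u)-p(\cdot|Z_j))_+$. Let $R^T_u$ be its output law when the input has law $R_{[j]}$. The channel maps $P_{Z_j}$ to $P_u$, so data processing gives $D(R^T_u\|P_u)\le\kappa_j$. Applying (6) to the event that the input is replaced gives $\mathrm{TV}(R^T_u,R_{[j]})\le\eta$.

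In all other cases, set $R^T_u=R_{[j]}$.

By (13), the left side of (12) is at most $c/(2\sqrt k)+c\eta$. In every case,
$$e^{-D(R^T_u\|P_u)}\ge\mathbf 1\{\mathrm{TV}(P_{Z_j},P_u)\le\delta\}\,e^{-\kappa_j}-\eta .$$
Average over $u$ and $T$, then apply Jensen's inequality and Lemma 3:
$$\begin{aligned}
\tilde{\mathbb E}e^{-\mathcal C(R^T)}&\ge\tilde{\mathbb E}\frac1N\sum_j(w_j+\eta)e^{-\kappa_j}-2\eta\\
&\ge\exp\Big(\tilde{\mathbb E}\frac1N\sum_j\big[\log(w_j+\eta)-\kappa_j\big]\Big)-2\eta\\
&\ge e^{-D_{\rm pool}/N}-2\eta-o(1).
\end{aligned}$$
Finally, let $\eta$ tend to zero sufficiently slowly with $n$. ∎

### C. Proof of Theorem 1

*1) Regularity of $J$:* The function $J$ is nondecreasing and vanishes for $t\le Qg$. Take two pairs of finite cost, and let $T$ select them with probabilities $\lambda$ and $1-\lambda$. Lemma 2 and Jensen's inequality give
$$J\big((\lambda t_1+(1-\lambda)t_2)-\big)\le\lambda J(t_1)+(1-\lambda)J(t_2).$$
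Hence $t\mapsto J(t-)$ is convex, and so it is continuous below $t_*$. By monotonicity it agrees with $J$ except possibly at $t_*$, where $J(t_*)\ge J(t_*-)$. The stated properties follow.

*2) Upper bound:* Let $D_n=-\log\mathbb P(\hat g\ge t)$. Suppose that $D_n/\bar n\to\zeta<\infty$ along a subsequence. We must show that $J(t-)\le\zeta$.

Condition both samples on the event $\{\hat g\ge t\}$. The conditional law has divergence $D_n$ from the original one. Write $D_n=D_{\rm pool}+D_{\rm iso}$, where $D_{\rm iso}$ is the conditional divergence of the isolated pairs given the pool. Since $\bar n\le\min(m,N)$, both $D_{\rm pool}/N$ and $D_{\rm iso}/m$ are bounded.

Take $T$ and $R^T$ from Lemma 4, and let $\pi$ be the law of $T$. Let $\tilde S$ be the law of $(T,Y_i',Z_i')$ under the conditioning, where $i$ is uniform on $\{1,\dots,m\}$, and $i$, $\ell$ and the data are independent. The chain rule and convexity give
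$$D(\tilde S\|\pi\otimes\nu)\le D_{\rm iso}/m.$$
By (7), the error in (12) also vanishes under $\tilde S$. As $\ell$ is independent of the other variables,
$$t\le\mathbb E[\hat g\mid\hat g\ge t]=\tilde SF=\int R^T_zg(\cdot,y,z)\,d\tilde S+o(1).$$
Lemma 2 and (11) now provide pairs $(S_n,R_n)$ with value at least $t-o(1)$ and
$$D(S_n\|\nu)\le\frac{D_{\rm iso}}m+o(1),\qquad\mathcal C(R_n)\le\frac{D_{\rm pool}}N+o(1).$$

Recall that $\bar n/m\to1-a$ and $\bar n/N\to a$. If $0<a<1$, these pairs have cost at most $\zeta+o(1)$. The endpoints need a small modification.

- If $a=1$, then $D(S_n\|\nu)\to0$. By Pinsker's inequality, replacing $S_n$ by $\nu$ changes the value by $o(1)$.
- If $a=0$, then $\mathcal C(R_n)\to0$. By (5) and (7), replacing $R_n$ by $(P_z)$ changes the value by $o(1)$.

After these replacements the cost is again at most $\zeta+o(1)$. Thus $J(t-)\le\zeta$, which proves (3).

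*3) Lower bound:* Equality (4) follows from (3) and Theorem 2. The proof of Theorem 2 does not use (4). ∎

## Appendix B: Proof of Theorem 2

*1) Robust consistency of $\hat g$:* Let the samples have laws $\rho$ and $S$ as in Definition 2. Conditioning on the $Z_j$ gives
$$\mathbb E|F(y,u)-R_ug(\cdot,y,u)|\le\frac c{2\sqrt k}+c\,\mathbb E\frac1k\sum_{j\in\mathcal A(u)}\mathrm{TV}(R_{Z_j},R_u).$$
Apply Lemma 1 to $\rho$ with $p=2k/N$. By Chebyshev's inequality, $B_p(u)$ contains fewer than $k$ pool points with probability at most $2/k$. Otherwise it contains all the neighbors of $u$. The last expectation, integrated against $\rho_Z(du)$, is therefore at most $2/k+2\Delta_p\to0$.

The $Z$-marginal of $S$ is at most a constant multiple of $\rho_Z$. Hence $\hat g-m^{-1}\sum_iR_{Z_i'}g(\cdot,Y_i',Z_i')\to0$ in mean, and the law of large numbers applies.

*2) The converse:* There is nothing to prove for $t>t_*$. Let $t<t_*$ and $\eta>0$. By continuity of $J$, there is a pair with value greater than $t$ and cost less than $J(t)+\eta$.

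We first make its densities bounded. By positivity, $q=dR_z/dP_z$ exists for $\mu$-almost every $z$. For $\Lambda\ge1$, replace it by the probability density
$$q_\Lambda=\min(q,\Lambda)+P_z(q-\Lambda)_+ .$$
Then $q_\Lambda\le\min(q,\Lambda)+1$, and $q_\Lambda\to q$ pointwise and in $L^1(P_z)$ as $\Lambda\to\infty$. Wherever $D(R_z\|P_z)$ is finite, the divergences converge by dominated convergence. By Fatou's lemma, the upper limit of $\mathcal C$ for the truncated kernels is at most $\mathcal C(R)$.

Truncate $dS/d\nu$ in the same way. A density identically equal to one is unchanged, so the cases $a\in\{0,1\}$ are covered. For large $\Lambda$, the new pair, still called $(S,R)$, has value greater than $t$ and cost less than $J(t)+\eta$.

Now put
$$\rho_Z(dz)=e^{\mathcal C(R)-D(R_z\|P_z)}\mu(dz),\qquad\rho=R_z(dx)\rho_Z(dz).$$
Since $0\le D(R_z\|P_z)\le\log(\Lambda+1)$, the derivatives in Definition 2 are bounded. The chain rule gives $D(\rho\|P_{XZ})=\mathcal C(R)$. Under $S^{\otimes m}\otimes\rho^{\otimes N}$, the event $\{G_n\ge t\}$ has probability tending to one. By (6),
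$$-\log\mathbb P(G_n\ge t)\le(1+o(1))\big(mD(S\|\nu)+N\mathcal C(R)+\log2\big)=\bar n\big(\mathcal K_a(S,R)+o(1)\big).$$
Let $\eta\to0$. ∎

## Appendix C: Proof of Corollary 1

We need a version of Pinsker's inequality for $\mathcal C$.

**Lemma 5.** *For random probability measures $\pi'$ and $\pi$,*
$$2\big(\mathbb E\,\mathrm{TV}(\pi',\pi)\big)^2\le-\log\mathbb E\,e^{-D(\pi'\|\pi)}.$$

*Proof:* Let $\chi(t)=e^{-2t^2}$ on $[0,\frac12]$ and $\chi(t)=2e^{-1/2}(1-t)$ on $[\frac12,1]$. The second piece is the tangent to $e^{-2t^2}$ at its inflection point. Thus $\chi$ is concave and $\chi(t)\le e^{-2t^2}$. By Jensen's inequality, it suffices to prove $e^{-D}\le\chi(t)$ for deterministic measures at total variation distance $t$.

For $t\le\frac12$ this is Pinsker's inequality. Let $t>\frac12$ and $D<\infty$. Data processing gives $D\ge\mathsf d(1-y\|q)$ for some $y\ge0$ and $q>0$ with $y+q=1-t$. For $1\le s\le s_0:=1/(2(1-t))$, put
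$$G(s)=\mathsf d(1-sy\|sq)+\log s.$$
If $y=0$, then $G$ is constant. Otherwise,
$$G'(s)=y\Big[\frac1{1-sq}-\log\Big(1+\frac{1-sy-sq}{s^2yq}\Big)\Big]\le y(2-\log9)<0,$$
because $sy+sq\le\frac12$. In both cases, Pinsker's inequality at $s_0$ gives
$$D\ge G(1)\ge G(s_0)\ge\tfrac12+\log s_0=-\log\chi(t).\qquad∎$$

The claimed bounds do not involve $a$, so by passing to subsequences we may assume that $m/n\to a$. For a pair $(S,R)$, abbreviate $D=D(S\|\nu)$, $\mathcal C=\mathcal C(R)$ and $\mathcal K=\mathcal K_a(S,R)$. The Cauchy–Schwarz inequality gives $(\sqrt D+\sqrt{\mathcal C})^2\le\mathcal K$.

In parts (a)–(c), we bound the deviation of the value in terms of the cost and apply (3) to $g$ and $-g$. The slack in the exponents absorbs the resulting factor of two.

*(a)* By Pinsker's inequality and Lemma 5,
$$|(R\otimes S)g-Qg|\le c\,\mathrm{TV}(S,\nu)+c\int\mathrm{TV}(R_z,P_z)\,d\mu\le c\sqrt{D/2}+c\sqrt{\mathcal C/2}\le c\sqrt{\mathcal K/2}.$$
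Thus $J(Qg+\epsilon)\ge2\epsilon^2/c^2$ for all $\epsilon>0$.

*(b)* Let $H^2(\pi',\pi)=\int(\sqrt{d\pi'}-\sqrt{d\pi})^2$. Jensen's inequality gives $H^2\le2(1-e^{-D(\pi'\|\pi)/2})$. Expanding $d\pi'-d\pi$ in powers of $\sqrt{d\pi'}-\sqrt{d\pi}$ gives
$$|\pi'u-\pi u|\le2H\sqrt{\pi u^2}+H^2\sup|u|. \tag{14}$$
The triangle inequality through $R\otimes\nu$ yields
$$H(R\otimes S,Q)\le\sqrt D+\sqrt{2(1-e^{-\mathcal C})}\le\sqrt{2\mathcal K}.$$
The value therefore differs from $Qg$ by at most $2\|g\|\sqrt{2\mathcal K}+2M\mathcal K$. It follows that $J(t-)\ge3r/2$ at $t=Qg+4\|g\|\sqrt r+3Mr$.

*(c)* Put $u(y,z)=R_zg(\cdot,y,z)-Qg$. The first hypothesis gives $\nu u=0$. The second gives $|u|\le c\,\mathrm{TV}(R_z,P_z)$ almost everywhere, so $\nu u^2\le c^2\mathcal C$ by (5). By (14),
$$|(R\otimes S)g-Qg|=|Su|\le2c\sqrt{\mathcal CD}+cD\le2c\,\mathcal K.$$

*(d)* Suppose that the bound fails along a subsequence, and condition the pool on the event in question. Then $D_{\rm pool}\le(2-\eta)N\epsilon^2/c^2$. Apply Lemma 4, and then Lemma 5 with $(T,u)\sim\pi\otimes\mu$:
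$$\epsilon\le c\,\tilde{\mathbb E}\int\mathrm{TV}(R^T_u,P_u)\,\mu(du)+o(1)\le c\sqrt{\frac{D_{\rm pool}}{2N}}+o(1)\le\epsilon\sqrt{1-\eta/2}+o(1).$$
This is a contradiction. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

In this appendix, $K$ depends only on $\tau$ and $p_1$, and may change from line to line. The estimators, $\bar I$ and $A_\Theta$ are all bounded by $K$, so we may assume $r\le1$. Put $n_\circ=\min(b,\bar n)$.

*1) A good event:* The laws $P$ and $Q$ have the same $(X,Z)$- and $(Y,Z)$-marginals. Hence $\int\Gamma^*P(dy|z)=1$ and $\int\Gamma^*P_z(dx)=1$ almost everywhere. Set $\Gamma^*=1$ at those $(x,z)$ where the first identity fails, which changes it only on a $Q$-null set. Corollary 1(c) then shows that, for large $n$,
$$|\hat Q\Gamma^*-1|\le Kr \tag{15}$$
outside an event of probability at most $e^{-2rn_\circ}$. If $\Gamma^*$ is constant, (15) is trivial.

Let $f^*=\log\Gamma^*$, and let $f_\theta$ be the log ratio associated with $\omega_\theta$. All these functions are bounded by $K$. In terms of the log ratio, the loss is $p_1P\ell_1(f)+(1-p_1)Q\ell_0(f)$, where
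$$\ell_1(f)=\log\Big(1+\frac{1-p_1}{p_1}e^{-f}\Big),\qquad\ell_0(f)=\log\Big(1+\frac{p_1}{1-p_1}e^f\Big).$$
Let $u_\theta$ be any of the four functions
$$\ell_1(f_\theta)-\ell_1(f^*),\qquad\ell_0(f_\theta)-\ell_0(f^*),\qquad f_\theta-f^*,\qquad e^{f_\theta}-e^{f^*}.$$
Each satisfies $|u_\theta|\le K|f_\theta-f^*|$.

Take a finite $r$-net of $\{f_\theta\}$ in the supremum norm. On the net, apply Corollary 1(b) with $2r$ to $\hat Q$, and Bernstein's inequality to $\hat P$, using $P\le KQ$. The number of events does not depend on $n$. Thus, for large $n$ and with probability at least $1-e^{-rn_\circ}$, both the training and the evaluation batches satisfy (15) and
$$|(\hat P-P)u_\theta|+|(\hat Q-Q)u_\theta|\le K\big(\sqrt r\,\|f_\theta-f^*\|+r\big)\quad\text{for all }\theta. \tag{16}$$
We work on this event.

*2) Training:* At each point, the function $f\mapsto p_1\Gamma^*\ell_1(f)+(1-p_1)\ell_0(f)$ is minimized at $f^*$. Its second derivative is at least $1/K$ on the relevant bounded interval. Therefore
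$$\|f_\theta-f^*\|^2\le K\big(L(\omega_\theta)-L(\omega^*)\big).$$
Choose $\theta_0$ with excess loss at most $A_\Theta+r$, and put $\xi=f_{\hat\theta}-f^*$. Comparing the empirical losses of $\hat\theta$ and $\theta_0$ by means of (16) gives
$$\|\xi\|^2\le K\big(A_\Theta+r+\sqrt r\,\|\xi\|+\sqrt r\,\|f_{\theta_0}-f^*\|\big).$$
It follows that $\|\xi\|^2\le K(A_\Theta+r)$.

*3) Evaluation:* Since $\hat I_{\rm LDR}-\bar I=\hat P\xi$, the bound for LDR follows from (16) and $|P\xi|\le K\|\xi\|$. Next, the identity $Q(\hat\Gamma-\Gamma^*)=P(e^\xi-1)$ gives
$$\hat I_{\rm NWJ}-\bar I=(\hat P-P)\xi-(\hat Q-Q)(\hat\Gamma-\Gamma^*)-(\hat Q\Gamma^*-1)-P(e^\xi-1-\xi).$$
The last term is at most $K\|\xi\|^2$ in absolute value. The other three are at most $K(A_\Theta+r)$ in absolute value, by (15) and (16).

The same estimates show that $U=\hat Q\hat\Gamma\in[1/K,K]$ satisfies $|U-1|\le K\sqrt{A_\Theta+r}$. Hence
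$$0\le\hat I_{\rm DV}-\hat I_{\rm NWJ}=U-1-\log U\le K(A_\Theta+r).$$
This proves Theorem 3. ∎

*4) Proof of Corollary 2:* Take $r=\epsilon^{3/2}$. Theorem 3 gives $|\hat I-\bar I|\le2K\epsilon^{3/2}$ outside an event of probability at most $\exp(-\epsilon^{3/2}n_\circ)$, and $\liminf n_\circ/b\ge a(1-a)$.

The oracle estimate $\bar I$ is an average of $b$ bounded i.i.d. variables with mean $I$ and variance $V$. By Cramér's theorem, the events $\{|\bar I-I|\ge\epsilon\pm2K\epsilon^{3/2}\}$ have exponent $(1+o(1))\epsilon^2/(2V)$ per sample. For small $\epsilon$ the exceptional event has a strictly larger exponent, which proves the first claim.

For the converse, let $P^s=(1+s(f^*-I))P$ for small $s>0$. Then $D(P^s\|P)=s^2V/2+O(s^3)$. The CMI under $P^s$ equals
$$P^sf^*+D(P^s\|P)+D(P^s_Z\|P_Z)-D(P^s_{XZ}\|P_{XZ})-D(P^s_{YZ}\|P_{YZ})=I+sV+O(s^2).$$
Choose $s=\epsilon/V+O(\epsilon^2)$ so that this exceeds $I+\epsilon$. An estimator that is consistent under $P^s$ is at least $I+\epsilon$ with $P^s$-probability tending to one. By (6), its exponent under $P$ is at most $D(P^s\|P)=(1+o(1))\epsilon^2/(2V)$. ∎
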